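# Global Solutions of Deep Bi-level PINNs Can Be Inconsistent for Poisson Control: A Sharp Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level physics-informed neural networks (PINNs) solve PDE constrained optimization problems by fitting the state in an inner loop and optimizing the control in an outer loop. Their error analysis concerns hypergradients. We ask how accurate the answer is when both levels are solved globally. We study distributed Poisson control in dimension $d\ge2$ with control cost $\frac\alpha2\|u\|_{L^2}^2$. The state is a tanh network with free hidden weights and a finite bound on its output weights, which may grow arbitrarily fast with the width. The control network is unconstrained and a constant factor wider. With at least three hidden layers, we prove that for an open dense set of smooth data the computed controls stay suboptimal by a fixed amount as the width tends to infinity. We also determine the worst case. The bi-level value is asymptotically at least the value of the penalty method with the fixed weight $\alpha/2$, and an explicit problem attains this bound at every depth from two hidden layers on. On that problem the ratio of true cost to optimal cost is unbounded as $\alpha\to0$.

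## 1 Introduction

PDE constrained optimization (PDECO) seeks a control that steers the solution of a differential equation towards a target. A common neural approach represents the state by a PINN (Raissi et al., 2019) and adds the PDE loss to the objective as a penalty (Lu et al., 2021; Mowlavi & Nabi, 2023). A fixed penalty weight biases the answer, so the weight has to be tuned.

Hao et al. (2023) remove this weight with their bi-level method BPN. The inner loop minimizes only the PDE loss, and the outer loop minimizes only the objective. Their Theorem 1 bounds the hypergradient error by one term for the inner loop and one for Broyden's method. Better solvers can reduce both terms, but at best they solve the bi-level problem exactly. It is therefore important to know whether that problem approximates the PDECO problem.

One might expect universal approximation to settle this, because for each fixed control a wide PINN is accurate. However, the control is chosen after the width. We show that it can contain a *decoy*: a source of bounded norm, concentrated near a hypersurface, that has almost no effect on the true state. A deep network can fit a fixed fraction of the decoy only by adopting prescribed features in its second-to-last hidden layer. With those features it cannot respond to a prescribed part of the remaining source. The outer loop profits from this error, and the price of the decoy does not grow with the width.

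All results hold under Assumption 1, which specifies the networks and requires asymptotically global solutions at both levels. Our contributions are as follows:

- **A guarantee.** For distributed Poisson control, the bi-level value lies asymptotically between the true optimal value and the value of the penalty method with weight $\alpha/2$ (Theorem 1).
- **Generic inconsistency.** With at least three hidden layers, the errors in the value, the control and the true cost stay bounded away from zero for an open dense set of smooth data (Theorem 2).
- **Sharpness.** With at least two hidden layers, the lower end of the guarantee is attained on an explicit problem. The true excess cost there has a positive lower bound independent of $\alpha$ (Theorem 3).

## 2 Related Work

**Neural and least-squares approaches for PDECO.** Constraining a control problem by a least-squares functional goes back to the finite element work of Bochev & Gunzburger (2005). Their trial spaces are linear, and their methods converge. Dong et al. (2022) and Hwang et al. (2022) bound the control error in terms of the uniform error of a learned control-to-state map. Our results show that a globally trained PINN need not be uniformly accurate on bounded sets of controls. Error and consistency results for single-level neural formulations are given by Dai et al. (2023) and Nguyen & Ta (2026).

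**Bi-level optimization with PINNs.** After Hao et al. (2023), Kong et al. (2026) proposed another hypergradient scheme and tested it on PDECO. Song et al. (2026) proved local hypergradient bounds and solution error bounds for the bi-level tuning of mesh-free solvers. Known defects of the inner problem include non-uniqueness under finite collocation (Langer, 2026) and non-attainment of the infimum (Zuazua, 2026; Fernández, 2026). Neither causes the failure found here, since we use exact integrals and allow every near-minimizer. We know of no published inconsistency theorem for global solutions of the BPN formulation.

**Identifiability and tame geometry.** Generic tanh networks are determined by their input-output maps (Fefferman, 1994; Vlačić & Bölcskei, 2021). As an auxiliary step we need a version for zero sets, which we derive from the theorem of Ax (1971). The predimension calculus in that derivation is standard in exponential algebra (Zilber, 2005). We also borrow two ideas from tame geometry. Degenerate limits of a definable family form a family of smaller dimension (Lion & Speissegger, 2004). Derivatives of a bounded function are controlled where higher derivatives keep their sign (Gromov, 1987).

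## 3 Methodology

### 3.1 Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\partial$ for the norm of $L^2(\partial\Omega)$. Fix $\alpha>0$. Given data $f,y_T\in C^\infty(\overline\Omega)$ and $g\in C^\infty(\partial\Omega)$, the PDECO problem is
$$
\min_{y,u}\ \mathcal J(y,u)=\tfrac12\|y-y_T\|^2+\tfrac\alpha2\|u\|^2
\quad\text{s.t.}\quad -\Delta y=f+u\ \text{ in }\Omega,\quad y=g\ \text{ on }\partial\Omega. \tag{1}
$$
It has a unique solution $(y^*,u^*)$, with value $\mathcal J^*$. The PINN loss is
$$
\mathcal E(y,u)=\|\Delta y+f+u\|^2+\|y-g\|_\partial^2 .
$$

Let $G(s,b)$ be the very weak solution of $-\Delta y=s$, $y|_{\partial\Omega}=b$. The operator $G:L^2(\Omega)\times L^2(\partial\Omega)\to L^2(\Omega)$ is injective and compact (Lions & Magenes, 1972). Denote its norm by $C_\Omega$ and its range by $\mathcal Y$. The true state of a control $u$ is $Su=G(f+u,g)$, and
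$$
\|y-Su\|\le C_\Omega\,\mathcal E(y,u)^{1/2}\qquad(y\in\mathcal Y). \tag{2}
$$
The penalty method with weight $\lambda>0$ has value
$$
P_\lambda=\min_{y\in\mathcal Y,\ u\in L^2(\Omega)}\ \mathcal J(y,u)+\lambda\,\mathcal E(y,u). \tag{3}
$$
This objective is strongly convex in $(\Delta y,y|_{\partial\Omega},u)$, so its minimizer is unique.

### 3.2 The Bi-Level Problem at Finite Width

Let $\mathcal N(L,N)$ be the set of fully connected tanh networks on $\mathbb R^d$ with $L$ hidden layers of width $N$ and an affine output. The set $\mathcal N(0,N)$ consists of the affine functions. For $L\ge1$, the union of these sets over $N$ is dense in $C^2(\overline\Omega)$. This is due to Hornik (1991) for $L=1$, and further layers can approximate the identity.

**Assumption 1.** The depth $L\ge2$ is fixed, $N\to\infty$, and $0<\varepsilon_N\to0$.

- The state class $\mathcal Y_N$ consists of the networks in $\mathcal N(L,N)$ whose output layer has $\ell^1$ norm at most $R_N$. Here $0<R_N<\infty$, and $R_N\to\infty$ at any speed.
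- The control class satisfies $\mathcal N(L,(2d+2)N)\subset\mathcal U_N\subset L^2(\Omega)$.
- The inner loop is any map $y_N:\mathcal U_N\to\mathcal Y_N$ with $\mathcal E(y_N(u),u)\le\inf_{y\in\mathcal Y_N}\mathcal E(y,u)+\varepsilon_N$.
- The outer loop returns any $u_N\in\mathcal U_N$ whose cost $\mathcal J(y_N(u_N),u_N)$ is within $\varepsilon_N$ of
$$V_N=\inf_{u\in\mathcal U_N}\mathcal J(y_N(u),u).$$

We call $\mathcal J(y_N(u_N),u_N)$ the *reported cost* and $\mathcal J(Su_N,u_N)$ the *true cost*. The true cost is the evaluation metric of Hao et al. (2023).

### 3.3 Hiding Residuals using Decoys

For $\bar y\in C^\infty(\overline\Omega)$, define
$$
\mathcal F(\bar y)=\{y\in L^2(\Omega):\ \Delta y\in L^2(\Omega),\ \ \partial_i\bar y\,\partial_jy=\partial_j\bar y\,\partial_iy\ \text{ for all } i,j\}.
$$
Its members lie in $H^2_{\rm loc}(\Omega)$. Where $\nabla\bar y\neq0$, they are locally functions of $\bar y$. Any residual orthogonal to $\Delta\mathcal F(\bar y)$ can be hidden from the PINN, at the price of a decoy of about the same norm.

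**Proposition 1** (Proof in Appendix C)**.** *Let Assumption 1 hold. Let $\bar y\in C^\infty(\overline\Omega)$ be nonconstant with $\bar y|_{\partial\Omega}=g$, and suppose that $\bar y$ is affine if $L=2$. Let $\bar u\in L^2(\Omega)$ be such that $r=\Delta\bar y+f+\bar u$ is orthogonal to $\Delta\mathcal F(\bar y)$. Then for every $\tau>\|r\|$ there are controls $\tilde u_N\in\mathcal U_N$ with*
$$
\tilde u_N\rightharpoonup\bar u,\qquad\|\tilde u_N-\bar u\|\to\tau,\qquad \|y_N(\tilde u_N)-\bar y\|\to0 .
$$
*In particular,*
$$
\limsup_N V_N\le\mathcal J(\bar y,\bar u)+\tfrac\alpha2\|r\|^2. \tag{4}
$$

Thus the PINN states tend to $\bar y$, while the true states $S\tilde u_N$ tend to $\bar y+G(r,0)$. The construction has three steps.

1. Choose generic weights in layers $1,\dots,L-1$ such that the $N$ outputs of layer $L-1$, called the *features*, are close to functions of $\bar y$.
2. Take a generic affine combination $h$ of the features that changes sign in $\Omega$. For a large gain $\omega$, put
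$$
\xi=-\Delta\tanh(\omega h)\big/\|\Delta\tanh(\omega h)\|. \tag{5}
$$
3. Let $\tilde u_N$ approximate $\bar u+\tau\xi$.

The decoy $\xi$ concentrates near $\{h=0\}$. We prove that a network correlated with it must have nearly the same features as $h$. The inner loop can therefore either fit the decoy and lose $\|r\|^2$, or ignore it and lose $\tau^2$. It chooses the first.

## 4 Theoretical Analysis and Discussion

**What the formulation guarantees.** Hiding a residual always costs at least as much as in Proposition 1. This gives a general bound.

**Theorem 1** (Proof in Appendix D.1)**.** *Under Assumption 1,*
$$
P_{\alpha/2}\le\liminf_N V_N\le\limsup_N V_N\le\mathcal J^*.
$$
*If $V_N\to P_{\alpha/2}$ and $(\bar y,\bar u)$ is the minimizer of (3) for $\lambda=\alpha/2$, then $y_N(u_N)\to\bar y$ in $L^2(\Omega)$, $u_N\rightharpoonup\bar u$, and $\|u_N-\bar u\|^2\to\mathcal E(\bar y,\bar u)$.*

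**Inconsistency for generic data.** Let
$$
\kappa=\inf_{y\in\mathcal F(y^*)}\|f+\Delta y\| .
$$
This number depends only on problem (1).

**Theorem 2** (Proof in Appendix D.2)**.** *Let Assumption 1 hold with $L\ge3$, and suppose $\kappa>0$. Put*
$$
e_0=\frac{\alpha\kappa^2}{8C_\Omega\|y^*-y_T\|+4\alpha\|u^*\|}>0 .
$$
*Then*
$$
\limsup_N V_N\le\mathcal J^*-\frac{\alpha\kappa^2}{4},\qquad
\liminf_N\|u_N-u^*\|\ge e_0,\qquad
\liminf_N\mathcal J(Su_N,u_N)\ge\mathcal J^*+\frac{\alpha e_0^2}{2}.
$$
*For every $\Omega$ and $\alpha$, the condition $\kappa>0$ holds on an open dense set of data $(f,y_T,g)$ in the $C^\infty$ topology.*

**Sharpness of the guarantee.** The next theorem shows that the weight $\alpha/2$ in Theorem 1 is the best possible.

**Theorem 3** (Proof in Appendix D.3)**.** *Let Assumption 1 hold, and let $\Omega$ be the unit ball. Put*
$$
r=x_2(1-|x|^2)^2,\qquad f=2r,\qquad g=x_1,\qquad y_T=x_1+\alpha\Delta r .
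$$
*Then $V_N\to P_{\alpha/2}=\alpha\|r\|^2+\frac{\alpha^2}2\|\Delta r\|^2$. Moreover,*
$$
\mathcal J^*\le2\alpha\|r\|^2+\tfrac{\alpha^2}2\|\Delta r\|^2,\qquad
\mathcal J(Su_N,u_N)\to\tfrac12\|G(r,0)\|^2+2\alpha\|r\|^2+\tfrac{\alpha^2}2\|\Delta r\|^2 .
$$

**Connections to penalty methods.** In the worst case, the bi-level formulation behaves as a penalty method whose weight is set by the control cost. By contrast, the penalty method with a growing weight is consistent over the same network classes, by a standard argument. Choose pairs in $\mathcal Y_N\times\mathcal U_N$ with $\mathcal J\to\mathcal J^*$ and $\mathcal E=e_N\to0$, and put $\lambda_N=(e_N+1/N)^{-1/2}$. Every sequence of $\varepsilon_N$-minimizers of $\mathcal J+\lambda_N\mathcal E$ then has $\mathcal J\le\mathcal J^*+o(1)$ and $\mathcal E\to0$. By (2) and strong convexity, its controls converge to $u^*$.

**Objectives without a control cost.** The benchmarks of Hao et al. (2023) have no control cost. The construction of $\tilde u_N$ does not involve $\mathcal J$, so it also applies when $\alpha=0$. On the unit ball take $f=0$ and $g=y_T=x_1$, and let $\bar u$ be any multiple of $x_2(1-|x|^2)^2$. The reported cost of $\tilde u_N$ tends to the optimal value $0$. Its true cost tends to $\frac12\|G(\bar u,0)\|^2$, which can be arbitrarily large.

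**Scope.** The theorems concern global solutions of the formulation. We do not prove that hypergradient descent from a standard initialization reaches them. The decoys use large weights, for which we give no quantitative bound, and they are not uniformly bounded pointwise. The proof needs $R_N<\infty$, $d\ge2$ and $L\ge2$. Finally, if the $u_N$ stay in a compact subset of $L^2(\Omega)$, then $u_N\to u^*$ (Appendix D.1). The failure is therefore a loss of compactness that an $L^2$ control cost does not prevent.

## 5 A Closed-Form Example

For $d=2$, the quantities in Theorem 3 are explicit. With $s=|x|^2$ we have
$$\Delta r=8x_2(3s-2),\qquad G(r,0)=x_2(3-6s+4s^2-s^3)/48,$$
and $\|x_2\varphi(s)\|^2=\frac\pi2\int_0^1s\varphi(s)^2\,ds$. Table 1 follows. For $\alpha=10^{-6}$, the true cost exceeds the optimal cost by a factor of more than $1000$.

| Quantity | Formula | $\alpha=10^{-6}$ |
|---|---|---|
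| Reported cost, $N\to\infty$ | $\pi\alpha/60+4\pi\alpha^2$ | $5.24\times10^{-8}$ |
| Upper bound on $\mathcal J^*$ | $\pi\alpha/30+4\pi\alpha^2$ | $1.05\times10^{-7}$ |
| True cost, $N\to\infty$ | $293\pi/7741440+\pi\alpha/30+4\pi\alpha^2$ | $1.19\times10^{-4}$ |

*Table 1: Costs for the problem of Theorem 3 on the unit disk.*

## 6 Conclusions

Under Assumption 1, global solutions of the bi-level PINN formulation of Poisson control are generically inconsistent once the network has three hidden layers. From two hidden layers on, the worst case is exactly the penalty method with weight $\alpha/2$. More accurate hypergradients cannot remove an error that belongs to the formulation. It remains open whether the bound on the output weights can be dropped, and whether local training avoids decoys.

## Reproducibility Statement

The paper reports no numerical experiments. Table 1 evaluates closed formulas, and Appendices A–D contain the proofs.

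## References

- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- P. Bochev and M. Gunzburger. On least-squares variational principles for the discretization of optimization and control problems. *Methods Appl. Anal.* 12, 2005.
- Y. Dai, B. Jin, R. Sau and Z. Zhou. Solving elliptic optimal control problems via neural networks and optimality system. Preprint, 2023.
- G. Dong, M. Hintermüller and K. Papafitsoros. Optimization with learning-informed differential equation constraints and its applications. *ESAIM: COCV* 28, 2022.
- L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
- D. Fernández. Singular parameters and missing limits in neural PDE solvers. arXiv:2610.06770, 2026.
- M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.
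- Z. Hao, C. Ying, H. Su, J. Zhu, J. Song and Z. Cheng. Bi-level physics-informed neural networks for PDE constrained optimization using Broyden's hypergradients. *ICLR*, 2023. arXiv:2209.07075.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
- R. Hwang, J. Y. Lee, J. Y. Shin and H. J. Hwang. Solving PDE-constrained control problems using operator learning. *AAAI*, 2022.
- D. Kong, Z. Chen, S. Zhang and S. Mou. Natural hypergradient descent: algorithm design, convergence analysis, and parallel implementation. arXiv:2602.10905, 2026.
- A. Langer. The ill-posed foundations of physics-informed neural networks and their finite-difference variants. arXiv:2601.07017, 2026.
- J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Math.* 10, 2004.
- J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I.* Springer, 1972.
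- L. Lu, R. Pestourie, W. Yao, Z. Wang, F. Verdugo and S. Johnson. Physics-informed neural networks with hard constraints for inverse design. *SIAM J. Sci. Comput.* 43, 2021.
- S. Mowlavi and S. Nabi. Optimal control of PDEs using physics-informed neural networks. *J. Comput. Phys.* 473, 2023.
- Nguyen Thanh Quang and Ta Thi Thanh Mai. Tikhonov-regularized physics-informed neural networks for terminal-state distributed optimal control of parabolic partial differential equations. arXiv:2607.24572, 2026.
- M. Raissi, P. Perdikaris and G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- Y. Song, S. Zeng, J. Zhang and L. Zhang. A validation-driven bilevel optimization method for mesh-free PDE solvers and its error analysis. arXiv:2611.27347, 2026.
- V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
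- B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Ann. Pure Appl. Logic* 132, 2005.
- E. Zuazua. The coercivity gap in neural PDE solvers: parameter escape and functional convergence. arXiv:2606.04018, 2026.

## Appendix A: Zero Sets of Generic Networks

In Appendices A and B the width $N\ge3$ is fixed. Put $K=L-1$ and $n=KN$. Let $\theta=(W^\ell,b^\ell)_{\ell\le K}$, and define
$$
t^0=x,\qquad z^\ell=W^\ell t^{\ell-1}+b^\ell,\qquad t^\ell=\tanh z^\ell,\qquad h_{\theta,c}=c_0+\sum_{j=1}^Nc_jt^K_j .
$$
We write $z=(z^1,\dots,z^K)$ and $t=(t^1,\dots,t^K)$. The features are $t^K$, and each neuron of the last hidden layer has the form $\tanh h_{\theta,c}$.

Let $\mathcal P$ be the manifold of pairs $v=(\theta,c)$ with $|c|=1$, and let $D=\dim\mathcal P$. Put $\Gamma_v=\{x\in\mathbb R^d:h_v(x)=0\}$. We call $v$ *generic* if the following two conditions hold.

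- **(G1)** $W^1$ has no zero column, $W^2,\dots,W^K$ are invertible, $c_1,\dots,c_N$ are nonzero, and all sums $c_0\pm c_1\pm\dots\pm c_N$ are nonzero.
- **(G2)** $\nabla h_v\ne0$ on $\Gamma_v$. For $q\in\mathbb Q^n\setminus\{0\}$, the function $q\cdot z$ is not constant on any nonempty open subset of $\Gamma_v$.

A *piece* of $\Gamma_v$ is a nonempty connected open subset that lies in one analytic chart.

**Lemma 1.** *Almost every $v\in\mathcal P$ is generic.*

*Proof.* The conditions are invariant under scaling of $c$, so we may let $c$ range over $\mathbb R^{N+1}$. Condition (G1) clearly holds almost everywhere. Fix $q\ne0$ and put $\zeta=q\cdot z$.

For almost every $\theta$ we have $\nabla\zeta\not\equiv0$ and $\nabla t_1^K\wedge\nabla t_2^K\not\equiv0$. By analyticity, one example of each suffices. For the first, let $\ell$ be the highest layer in the support of $q$. Make $t^{\ell-1}$ nonconstant, and vary the incoming weights of one neuron of layer $\ell$ in that support. For the second, pass $x_1$ and $x_2$ through separate chains of neurons.

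At a point where both expressions are nonzero, $\nabla\zeta\wedge\nabla h$ is a nonzero linear function of $(c_1,\dots,c_N)$. So for almost every $(c_1,\dots,c_N)$, its zero set in $\mathbb R^d$ is null. By Sard's theorem and the coarea formula, for almost every $c_0$ the set $\Gamma_v$ is regular and meets this zero set in zero surface measure. If $\zeta$ were constant on a piece, the wedge would vanish on that piece. A countable union over $q$ finishes the proof. ∎

We use the following published result.

**Ax's theorem** (Ax, 1971, Theorem 3)**.** *Let $\zeta_1,\dots,\zeta_k$ be analytic functions on a connected open subset of a Euclidean space, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}_{\mathbb C}\mathbb C(\zeta,e^\zeta)$ is at least $k$ plus the generic rank of the Jacobian of $\zeta$.*

Fix a piece $\Sigma$. For a finite-dimensional $\mathbb Q$-space $U$ of analytic functions on $\Sigma$ modulo constants, put
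$$
\mathbb K(U)=\mathbb C(x,\zeta,e^\zeta:\zeta\in U),\qquad\delta(U)=\operatorname{trdeg}_{\mathbb C}\mathbb K(U)-\dim_{\mathbb Q} U .
$$
Then
$$
\delta(U)\ge d-1,\qquad\delta(U\cap U')+\delta(U+U')\le\delta(U)+\delta(U'). \tag{6}
$$
For the first inequality, extend a basis of $U$ by coordinates $x_i$ to a basis of $U+\operatorname{span}_{\mathbb Q}(x)$. Apply Ax's theorem with rank $d-1$, and then discard the exponentials of the added coordinates. The second inequality holds because the transcendence degree of $\mathbb K(U+U')$ over $\mathbb K(U')$ is at most that of $\mathbb K(U)$ over $\mathbb K(U\cap U')$.

**Lemma 2.** *Let $v$ be generic, and let $\Sigma$ be a piece of $\Gamma_v$.*

*(a) The ideal of polynomial relations among $(x,t)$ on $\Sigma$ is generated by $H=c_0+\sum_jc_jT^K_j\in\mathbb C[X,T]$. Hence $(x,t)$ becomes algebraically independent when any one feature is removed.*

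*(b) If the derivative $\dot h$ of $h_v$ along a tangent vector $\dot v$ of $\mathcal P$ vanishes on $\Sigma$, then $\dot v=0$. In particular, no $\partial_ih_v$ vanishes identically on $\Sigma$.*

*Proof.* (a) The field $\mathbb C(x,t)$ contains $z$ and $e^{2z}=(1+t)/(1-t)$. By (G2) and (6), its transcendence degree is at least $n+d-1$. The ideal of relations is therefore prime of height at most one. It contains the irreducible polynomial $H$, so it equals $(H)$.

(b) Define polynomials
$$
\dot Z^1=\dot W^1X+\dot b^1,\qquad
\dot Z^\ell=\dot W^\ell T^{\ell-1}+\dot b^\ell+W^\ell\operatorname{diag}\big(1-(T_i^{\ell-1})^2\big)\dot Z^{\ell-1}.
$$
Note that $\dot Z^\ell$ involves only $X,T^1,\dots,T^{\ell-1}$. By (a), $H$ divides
$$\dot c_0+\sum_j\dot c_jT^K_j+\sum_jc_j\big(1-(T^K_j)^2\big)\dot Z^K_j .$$
Comparing the terms of degree two in $T^K$ gives
$$
-\sum_jc_j\dot Z_j^K(T^K_j)^2=\Big(\sum_jc_jT^K_j\Big)\Big(\sum_jB_jT^K_j\Big)
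$$
for polynomials $B_j$ that do not involve $T^K$. The mixed terms give $B_i/c_i=-B_j/c_j$ for all $i\ne j$. Since $N\ge3$, all $B_j$ vanish. Thus $\dot Z^K=0$ and $\dot c$ is parallel to $c$. As $\dot c$ is tangent to the sphere, $\dot c=0$.

Suppose $\dot Z^\ell=0$ with $\ell\ge2$. The coefficient of $(T_i^{\ell-1})^2$ gives $\dot Z_i^{\ell-1}=0$, because $W^\ell$ has no zero column. It follows that $\dot W^\ell=0$ and $\dot b^\ell=0$. Descending to $\dot Z^1=0$ gives $\dot v=0$.

Finally, $\partial_ih_v$ is the derivative in the direction $\dot b^1=W^1e_i\neq0$. ∎

**Lemma 3.** *Let $v,v'$ be generic, and suppose that $h_{v'}$ vanishes on a piece $\Sigma$ of $\Gamma_v$. Then the features of $v$ and $v'$ agree on $\mathbb R^d$ up to order and signs.*

*Proof.* The set $\Sigma$ is also a piece of $\Gamma_{v'}$. Primes denote quantities of $v'$.

*Step 1: Newton polytopes.* Fix an integer $m\ge1$. Let $I_m\subset\mathbb C[X][Y_1^{\pm1},\dots,Y_n^{\pm1}]$ be the ideal of relations among $(x,e^{2z/m})$ on $\Sigma$. We claim:

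$(\ast)$ For every coordinate axis of layer $K$, the Newton polytope in $Y$ of every nonzero element of $I_m$ has an edge parallel to that axis.

Recall that the Newton polytope of a product is the Minkowski sum of those of its factors. Each edge of a summand is parallel to an edge of the sum.

By Lemma 2(a), $I_m$ is prime of height one, so $I_m=(Q)$ for some $Q$. Substitute $T_j=(Y_j^m-1)/(Y_j^m+1)$ in $H$ and clear denominators. This gives an element of $I_m$ with coefficients $c_0\pm c_1\pm\dots\pm c_N$. Its polytope is a cube in the coordinates of layer $K$. So every edge of the polytope of $Q$ is parallel to an axis of that layer.

If one such axis did not occur, then $Q$ would, up to a monomial, not involve the corresponding variable. This contradicts Lemma 2(a). Hence $(\ast)$ holds for $Q$ and for all its nonzero multiples.

*Step 2: equal spans on $\Sigma$.* Let $A,A'$ be the $\mathbb Q$-spans of $z,z'$ on $\Sigma$ modulo constants. By (G2) and Lemma 2(a), both have dimension $n$ and $\delta=d-1$. By (6), $U=A\cap A'$ has $\delta(U)=d-1$. Identify $A$ with $\mathbb Q^n$, and let $A_\ell$ be the span of $z^\ell$.

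Since $\operatorname{trdeg}\mathbb K(U)<d+\dim U$, the coordinates $x$ and the exponentials of a basis of $U$ are algebraically dependent. So $I_1$ has a nonzero element with all exponents in $U$. By $(\ast)$, $A_K\subset U$.

Suppose $A_\ell\subset U$ with $\ell\ge2$. Since $W^\ell$ is invertible, $\mathbb K(U)$ contains $t^{\ell-1}$. Hence $e^\zeta$ is algebraic over $\mathbb K(U)$ for every $\zeta$ in $U_1=U+A_{\ell-1}$. The field $\mathbb C(x,e^\zeta:\zeta\in U_1)$ has transcendence degree at least $d+\dim U_1-1$, because adjoining $n-\dim U_1$ exponentials raises it to $d+n-1$. Therefore $\dim U_1\le\dim U$, that is, $A_{\ell-1}\subset U$. By induction $U=A$, so $A=A'$.

*Step 3: extension to $\mathbb R^d$.* We now have $z'_k=q_k\cdot z+\nu_k$ on $\Sigma$, where $(q_k)$ is a basis of $\mathbb Q^n$ and $\nu_k\in\mathbb R$. We show, by induction on the layer $\ell$ of neuron $k$, that this identity holds on $\mathbb R^d$ and that $q_k$ is supported on layers $1,\dots,\ell$.

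On $\mathbb R^d$, the function $z_k'$ is algebraic over $\mathbb C(t^0,\dots,t^{\ell-1})$. This is clear for $\ell=1$, and otherwise follows from the induction hypothesis. Thus $z'_k-q_k\cdot z-\nu_k$ is algebraic over $\mathbb C(t^0,\dots,t^{K-1})$. If it were nonzero, it would satisfy a polynomial equation over $\mathbb C[t^0,\dots,t^{K-1}]$ with nonzero constant term. That term would vanish on $\Sigma$, contradicting Lemma 2(a). So the identity holds on $\mathbb R^d$.

If the highest layer in the support of $q_k$ were $j>\ell$, then $q_k\cdot z$ would be affine in $t^0,\dots,t^{j-1}$. It would depend nontrivially on $t^{j-1}$, since $W^j$ is invertible. By Lemma 2(a), it could not be algebraic over $\mathbb C(t^0,\dots,t^{\ell-1})$. This completes the induction.

*Step 4: the features.* From now on, indices refer to layer $K$. Choose $m$ such that all $mq_k$ are integral. Clearing denominators in $h_{v'}=0$ gives an element of $I_m$. By (G1) for $v'$, its polytope is the parallelepiped spanned by the $N$ vectors $mq_k$. By $(\ast)$, after reordering,
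$$
z'_k=\rho_kz_k+\nu_k\quad\text{on }\mathbb R^d,\qquad\rho_k\in\mathbb Q\setminus\{0\}.
$$

On $\Sigma$, the only relation among $t_1,\dots,t_N$ is $H$. So for $i\ne j$ there is a $\mathbb C$-derivation $\partial$ of $\mathbb C(t_1,\dots,t_N)$ with $\partial t_i=1/c_i$, $\partial t_j=-1/c_j$, and all other $\partial t_k=0$. It extends to the algebraic elements $t'_k$. Differentiating
$$\Big(\frac{1+t_k'}{1-t_k'}\Big)^m=e^{2m\nu_k}\Big(\frac{1+t_k}{1-t_k}\Big)^{m\rho_k}$$
gives $\partial t_k'/(1-t_k'^2)=\rho_k\,\partial t_k/(1-t_k^2)$. Applying $\partial$ to $h_{v'}=0$ now shows that
$$
\sigma=\frac{c_k'\rho_k(1-t_k'^2)}{c_k(1-t_k^2)}
$$
does not depend on $k$.

So $\sigma$ is algebraic over both $\mathbb C(t_1)$ and $\mathbb C(t_2)$. Since $N\ge3$, the functions $t_1,t_2$ are algebraically independent, and $\sigma$ must be constant. As $z_k$ is nonconstant on $\Sigma$, the function $\operatorname{sech}^2(\rho_ks+\nu_k)$ is a constant multiple of $\operatorname{sech}^2s$ on an interval, hence on $\mathbb R$. Comparing decay rates and maxima gives $\rho_k=\pm1$ and $\nu_k=0$. ∎

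## Appendix B: A Decoy Determines the Features

Lemma 3 compares two generic networks. The inner loop may also use nongeneric networks, or networks with diverging weights. We exclude these by a dimension count.

**Lemma 4.** *Let $h$ be analytic on $\mathbb R$. Suppose that none of the five functions $h$, $(e^{\pm2h})''$, $(e^{\pm2h})'''$ has an isolated zero in $[s-\rho,s+\rho]$. Then $|(\tanh h)''(s)|\le20/\rho^2$.*

*Proof.* None of the five functions changes sign on the interval. By symmetry assume $h\ge0$ there, and put $\chi=e^{-2h}\in(0,1]$. Both $\chi'$ and $\chi''$ are monotone. So each keeps its sign, and at least its size at $s$, on one half of the interval.

A first difference gives $|\chi'(s)|\le1/\rho$. A second difference with step $\rho/2$ gives $|\chi''(s)|\le8/\rho^2$. Since $\tanh h=2/(1+\chi)-1$, we have $|(\tanh h)''|\le4\chi'^2+2|\chi''|$. ∎

A neuron $\tanh h_{\theta,c}$ depends on $D+1$ parameters, but each zero set in Lemma 4 depends on only $D$. The zeros of $h_{\theta,c}$ do not change when $c$ is scaled, and the zeros of $\partial_i^ke^{\pm2h_{\theta,c}}$ do not depend on $c_0$. For each direction $i$ we therefore consider five families with a parameter $\pi$:

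- *Family $0$* is $h_\pi$, with $\pi\in\mathcal P$.
- *Families $1$–$4$* are $\partial_i^ke^{\pm2h_{\theta,c}}$ for $k=2,3$ and $c_0=0$, with $\pi=(\theta,c_1,\dots,c_N)\in\mathbb R^D$.

Let $Z_{ij}$ be the set of pairs $(\pi,\mathbf x)$, with $\mathbf x=(x^{(1)},\dots,x^{(D)})\in(\mathbb R^d)^D$, that have the following property. Each $x^{(k)}$ is an isolated zero of member $\pi$ of family $j$, restricted to the line $x^{(k)}+\mathbb Re_i$.

**Lemma 5.** *There is a null set $\mathcal B\subset(\mathbb R^d)^D$ with the following properties.*

*(a) If $(\pi_m,\mathbf x_m)\in Z_{ij}$ and $\mathbf x_m\to\mathbf x\notin\mathcal B$, then $(\pi_m)$ is bounded. If $j=0$, all its limit points are generic.*

*(b) For almost every $v\in\mathcal P$, almost every $\mathbf x\in(\Gamma_v)^D$ lies outside $\mathcal B$.*

*Proof.* The real exponential field is o-minimal (Wilkie, 1996), and each $Z_{ij}$ is definable in it. We use the following standard facts (van den Dries, 1998, Chapters 3, 4 and 7).

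- A definable set with finite fibres is a finite union of graphs of definable maps.
- A definable map on a subset of $\mathbb R^k$ is $C^1$ outside a definable set of dimension less than $k$.
- Definable maps do not increase dimension.
- A nonempty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

(a) A definable subset of $\mathbb R$ has finitely many isolated points. So the map on $Z_{ij}$ that forgets the $i$-th coordinate of each $x^{(k)}$ has finite fibres. Thus $Z_{ij}$ is a finite union of graphs over subsets of a manifold of dimension $D+(d-1)D=dD$.

Replace $\pi$ by $\pi/\sqrt{1+|\pi|^2}$, so that the parameter space becomes bounded. In these coordinates, the projection of $\overline{Z_{ij}}\setminus Z_{ij}$ to $\mathbf x$ has dimension less than $dD$, so it is null.

The projection of $\{(\pi,\mathbf x)\in Z_{i0}:\pi\text{ is not generic}\}$ is also null. Indeed, by Lemma 1 it is, up to sets of lower dimension, a finite union of images of null sets under $C^1$ maps between manifolds of dimension $dD$.

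Let $\mathcal B$ be the union of all these projections. If $\mathbf x\notin\mathcal B$, then every limit point of $(\pi_m,\mathbf x_m)$ in the bounded coordinates lies in $Z_{ij}$. When $j=0$, its parameter is generic. This proves (a).

(b) Let $\mathcal I$ be the set of $(v,\mathbf x)$ with $h_v(x^{(k)})=0$ and $\nabla h_v(x^{(k)})\ne0$ for all $k$. It is an analytic manifold of dimension $dD$, and $\mathcal I\to\mathcal P$ is a submersion. The projection $\mathcal I\to(\mathbb R^d)^D$ is a local diffeomorphism wherever the linear map $\dot v\mapsto(\dot h(x^{(k)}))_{k\le D}$ is invertible.

Let $v$ be generic, and let $\Sigma_1,\dots,\Sigma_D$ be pieces of $\Gamma_v$. By Lemma 2(b), we can choose points $x^{(k)}\in\Sigma_k$ one at a time, each lowering the dimension of the kernel by one. So the determinant of this linear map is not identically zero on $\prod_k\Sigma_k$. Being analytic, it is nonzero almost everywhere there.

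By Fubini's theorem, the projection is a local diffeomorphism almost everywhere on $\mathcal I$. The preimage of $\mathcal B$ is therefore null in $\mathcal I$, and Fubini's theorem gives (b). ∎

Call $v$ *typical* if it is generic and satisfies the conclusion of Lemma 5(b). Let $v$ be typical, and suppose that $h=h_v$ changes sign in $\Omega$. Define $\xi_\omega$ by (5). We have
$$\Delta\tanh(\omega h)=\omega^2\tanh''(\omega h)|\nabla h|^2+\omega\tanh'(\omega h)\Delta h .$$
Using $h$ as a local coordinate near $\Gamma_v$, we obtain for large $\omega$
$$
\|\Delta\tanh(\omega h)\|\ge C^{-1}\omega^{3/2},\qquad\xi_\omega^2\le C\omega e^{-4\omega|h|},\qquad\|\xi_\omega\|_{L^1(\Omega)}\le C\omega^{-1/2}, \tag{7}
$$
where $C$ is independent of $\omega$.

**Lemma 6.** *Let $v$ be as above and let $\eta>0$. For all sufficiently large $\omega$, every network $y\in\mathcal Y_N$ with $\|\Delta y\|\le1/\eta$ and $|\langle\Delta y,\xi_\omega\rangle|\ge\eta$ has features within $\eta$ of those of $v$, uniformly on $\overline\Omega$ and up to order and signs.*

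*Proof.* Let $\omega_m\to\infty$, and let $y_m$ satisfy the two inequalities with $\xi_m=\xi_{\omega_m}$. It suffices to find a subsequence along which the features converge to those of $v$, up to order and signs. We pass to subsequences freely.

*Step 1: one neuron is singular on a fixed share of the decoy.* Let $\mu_m$ be the probability measure $\xi_m^2\,dx$ on $\Omega$. By the Cauchy–Schwarz inequality,
$$
\eta\le\omega_m^{1/4}\|\xi_m\|_{L^1}+\eta^{-1}\mu_m\big(|\Delta y_m|>\omega_m^{1/4}\big)^{1/2}.
$$
The first term tends to zero by (7). Put $M_m=\omega_m^{1/4}/(dR_N)$, so that $M_m\to\infty$. By the bound on the output weights, there are a direction $i$ and neurons $\tanh h_m$ of the last hidden layer of $y_m$ such that the sets
$$
E_m=\{x\in\Omega:|\partial_i^2\tanh h_m(x)|>M_m\}
$$
satisfy $\inf_m\mu_m(E_m)>0$. Write $h_m=h_{\theta_m,c^{(m)}}$, and note that $c^{(m)}\neq0$.

*Step 2: many lines are affected.* By Lemma 2(b), the compact set $\Gamma_v\cap\overline\Omega\cap\{\partial_ih=0\}$ has zero surface measure. By (7) and the coarea formula, it has open neighbourhoods with arbitrarily small $\limsup\mu_m$.

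Write $x=(x',s)$ with $s=x_i$. Cover the rest of $\Gamma_v\cap\overline\Omega$ by finitely many open boxes $B\times I$. We choose them so that in each box $|\partial_ih|$ is bounded below and $\Gamma_v$ is an analytic graph $s=\gamma(x')$ over $B$. The mass outside these sets tends to zero. So one box satisfies $\inf_m\mu_m(E_m\cap(B\times I))>0$.

In this box, (7) bounds the integral of $\xi_m^2$ along each line $\{x'\}\times I$ uniformly. It also shows that the mass where $|s-\gamma(x')|>\omega_m^{-1/2}$ tends to zero. Hence the set of $x'\in B$ whose line meets $E_m$ within $\omega_m^{-1/2}$ of the graph has measure bounded below.

Apply Lemma 4 on each such line, with $\rho=(20/M_m)^{1/2}$. We obtain an index $j$ and measurable sets $A_m\subset B$ with $|A_m|\ge a>0$, having the following property. For $x'\in A_m$, the member $\pi_m$ of family $j$ determined by $h_m$ has an isolated zero on the line over $x'$, within $o(1)$ of $(x',\gamma(x'))$.

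*Step 3: conclusion.* The set $\limsup_m(A_m)^D\subset B^D$ has measure at least $a^D$. Since $v$ is typical, it contains a tuple whose lift to the graph lies outside $\mathcal B$. By Lemma 5(a), a subsequence of $(\pi_m)$ is bounded.

If $j\ge1$, then $\partial_ih_m$ and $\partial_i^2h_m$ are uniformly bounded along this subsequence. This contradicts $E_m\ne\emptyset$ and $M_m\to\infty$. So $j=0$, and a subsequence of $\pi_m=(\theta_m,c^{(m)}/|c^{(m)}|)$ converges to a generic $v'$.

Along this subsequence, $\limsup A_m$ has positive measure, and $h_{v'}(x',\gamma(x'))=0$ on it. By analyticity, $h_{v'}$ vanishes on the whole graph. Lemma 3 and the convergence of $\theta_m$ finish the proof. ∎

## Appendix C: Proof of Proposition 1

We first build the decoy at a fixed width.

**Lemma 7.** *Let $N\ge3$ and $\tau,\eta>0$, and let $\varphi\in\mathcal N(L-2,N)$ be nonconstant. Put $\beta=2/R_N$ and $\tilde\varphi=\beta^{-1}\tanh(\tanh(\beta\varphi))$. There is $\psi\in\mathcal N(L,N)$ such that $\xi=-\Delta\psi$ satisfies $\|\xi\|=1$, $\|\xi\|_{L^1}\le\eta$, and the following.*

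*(a) Some $\hat y\in\mathcal Y_N$ has $\|\Delta\hat y+\tau\xi-\Delta\tilde\varphi\|+\|\hat y-\tilde\varphi\|_\partial\le\eta$.*

*(b) If $y\in\mathcal Y_N$, $\|\Delta y\|\le1/\eta$ and $|\langle\Delta y,\xi\rangle|\ge\eta$, then $\|y-F\circ\varphi\|\le\eta$ for some $F\in C^\infty(\mathbb R)$.*

*Proof.* Since $\varphi$ has $K-1$ hidden layers, some $\theta^\flat$ has the features $t_j^\flat=\tanh(j\beta\varphi)$, $j=1,\dots,N$. The functions $1,\tanh(\beta s),\dots,\tanh(N\beta s)$ are linearly independent, as their behaviour for $s\to\infty$ shows. Also $\varphi$ is analytic and nonconstant. So for every nontrivial linear combination $Q$ of these functions, $Q\circ\varphi\ne0$ almost everywhere.

We claim that there is $\eta_1>0$ with the following property. Every $y\in\mathcal Y_N$ whose features are uniformly within $\eta_1$ of $t^\flat$, up to order and signs, satisfies the conclusion of (b).

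To see this, take a sequence in $\mathcal Y_N$ whose features tend to $t^\flat$. Along a subsequence the output weights converge. In addition, for each neuron of the last hidden layer, either $c$ converges, or $|c|\to\infty$ and $c/|c|$ converges. In the first case the neuron tends to some $\tanh(Q\circ\varphi)$. In the second it tends almost everywhere to some $\operatorname{sign}(Q\circ\varphi)$ with $Q\neq0$. Both limits lie in the $L^2$ closure of the smooth functions of $\varphi$. Dominated convergence now proves the claim by contradiction.

Choose a unit vector $c^\flat$ such that $h_{\theta^\flat,c^\flat}$ changes sign in $\Omega$. Choose a typical $v$ so close to $(\theta^\flat,c^\flat)$ that $h_v$ changes sign in $\Omega$ and its features $t^K$ are within $\eta_1/2$ of $t^\flat$. Put
$$
\psi=\frac{\tanh(\omega h_v)}{\|\Delta\tanh(\omega h_v)\|},\qquad\hat y=\beta^{-1}\tanh(t_1^K)+\tau\psi .
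$$
By (7), the output weights of $\hat y$ have $\ell^1$ norm $R_N/2+O(\omega^{-3/2})$, and $\psi\to0$ uniformly as $\omega\to\infty$. The first term of $\hat y$ tends to $\tilde\varphi$ in $C^2(\overline\Omega)$ as $v\to(\theta^\flat,c^\flat)$. So (a) holds if we first take $v$ close enough and then $\omega$ large enough.

For large $\omega$, (7) gives the $L^1$ bound. Lemma 6 with tolerance $\min(\eta,\eta_1/2)$, together with the claim, gives (b). ∎

*Proof of Proposition 1.* Choose $\varphi_N\in\mathcal N(L-2,N)$ with $\varphi_N\to\bar y$ in $C^2(\overline\Omega)$. When $L=2$, take $\varphi_N=\bar y$. For large $N$, apply Lemma 7 with $\eta=1/N$ to obtain $\psi_N,\xi_N,\hat y_N$. The $\xi_N$ are bounded in $L^2$ and tend to zero in $L^1$, so $\xi_N\rightharpoonup0$. Since $R_N\to\infty$, we also have $\tilde\varphi_N\to\bar y$ in $C^2(\overline\Omega)$.

Central differences approximate $\xi_N=-\Delta\psi_N$ arbitrarily well by a combination of $2d+1$ translates of $\psi_N$. Add a network of width $N$ that approximates $\bar u$. This gives $\tilde u_N\in\mathcal N(L,(2d+2)N)$ with
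$$
\|\tilde u_N-\bar u-\tau\xi_N\|\to0 ,
$$
which proves the first two assertions.

Write $\tilde y_N=y_N(\tilde u_N)$. Lemma 7(a) gives $\mathcal E(\hat y_N,\tilde u_N)\to\|r\|^2$, so
$$
\limsup_N\mathcal E(\tilde y_N,\tilde u_N)\le\|r\|^2. \tag{8}
$$
In particular $\Delta\tilde y_N$ is bounded in $L^2$, and so is $\tilde y_N$ by (2). Moreover,
$$
\langle\Delta\tilde y_N,\xi_N\rangle=\langle\Delta\tilde y_N+f+\tilde u_N,\xi_N\rangle-\tau+o(1)\le\|r\|-\tau+o(1).
$$
As $\tau>\|r\|$, Lemma 7(b) applies for large $N$. It gives $\|\tilde y_N-F_N\circ\varphi_N\|\to0$ for some smooth $F_N$.

For every test function $\zeta$, integration by parts gives
$$
\int_\Omega(F_N\circ\varphi_N)\,(\partial_i\varphi_N\,\partial_j\zeta-\partial_j\varphi_N\,\partial_i\zeta)\,dx=0 .
$$
Passing to the limit, every weak limit point of $(\tilde y_N,\Delta\tilde y_N)$ has the form $(y,\Delta y)$ with $y\in\mathcal F(\bar y)$. Also $\bar y\in\mathcal F(\bar y)$. By the orthogonality assumption, the functions
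$$
s_N=\Delta(\tilde y_N-\bar y)+(\tilde u_N-\bar u)
$$
therefore satisfy $\langle s_N,r\rangle\to0$. The interior residual is $r+s_N$, so
$$
\mathcal E(\tilde y_N,\tilde u_N)=\|r\|^2+\|s_N\|^2+\|\tilde y_N-\bar y\|_\partial^2+o(1).
$$
By (8), $\|s_N\|\to0$ and $\|\tilde y_N-\bar y\|_\partial\to0$. Hence $\Delta(\tilde y_N-\bar y)\rightharpoonup0$, and compactness of $G$ gives $\tilde y_N\to\bar y$ in $L^2$.

Finally, $\mathcal J(\tilde y_N,\tilde u_N)\to\mathcal J(\bar y,\bar u)+\alpha\tau^2/2$. Letting $\tau\downarrow\|r\|$ gives (4). ∎

## Appendix D: Proof of Theorems

### D.1 Proof of Theorem 1

Fix $u\in L^2(\Omega)$. Since $Su\in H^2(\Omega)$ and $R_N\to\infty$, some sequence of networks in $\mathcal Y_N$ tends to $Su$ in $H^2$. Comparing with it gives, for any controls $u'_N\in\mathcal U_N$,
$$
\mathcal E(y_N(u_N'),u_N')^{1/2}\le\|u_N'-u\|+o(1). \tag{9}
$$
Take $u=u^*$ and $u'_N\to u^*$. By (2) and (9), $\limsup V_N\le\mathcal J^*$. In particular $(u_N)$ is bounded.

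Every subsequence has a further subsequence with $u_N\rightharpoonup u$ and $\|u_N-u\|\to\tau$, for some $u$ and $\tau$. By (9), we may assume that the Laplacians and traces of $y_N(u_N)$ converge weakly as well. Compactness of $G$ gives $y_N(u_N)\to y$ in $L^2$, with $y\in\mathcal Y$. Weak lower semicontinuity and (9) give $\mathcal E(y,u)\le\tau^2$. Along this subsequence,
$$
\lim V_N=\mathcal J(y,u)+\tfrac\alpha2\tau^2\ge\mathcal J(y,u)+\tfrac\alpha2\mathcal E(y,u)\ge P_{\alpha/2}.
$$
This proves the lower bound. If $V_N\to P_{\alpha/2}$, both inequalities are equalities for every such subsequence. Then $(y,u)=(\bar y,\bar u)$ and $\tau^2=\mathcal E(\bar y,\bar u)$, which proves the second assertion. ∎

If $(u_N)$ is relatively compact in $L^2$, then $\tau=0$ in this argument. So $y=Su$ and $\mathcal J(Su,u)\le\mathcal J^*$, which gives $u_N\to u^*$, as stated in Section 4.

### D.2 Proof of Theorem 2

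*The value.* Let $q$ be the component of $u^*$ orthogonal to the closure of $\Delta\mathcal F(y^*)$. Since $f+u^*=-\Delta y^*$ lies in $\Delta\mathcal F(y^*)$, we have $\|q\|=\kappa$. The assumption $\kappa>0$ implies $u^*\ne0$. It also implies that $y^*$ is nonconstant, since otherwise $\Delta\mathcal F(y^*)=L^2(\Omega)$.

Apply (4) with $\bar y=y^*$, $\bar u=u^*-q/2$ and $r=-q/2$. This gives
$$
\limsup V_N\le\mathcal J^*+\tfrac\alpha2\big(-\kappa^2+\tfrac14\kappa^2\big)+\tfrac\alpha8\kappa^2=\mathcal J^*-\tfrac\alpha4\kappa^2 .
$$

*The control.* Suppose $\|u_N-u^*\|\to e$ along a subsequence. By (9), $\mathcal E(y_N(u_N),u^*)^{1/2}\le2e+o(1)$. By (2), $\|y_N(u_N)-y^*\|\le2C_\Omega e+o(1)$. Convexity of $\mathcal J$ gives, along this subsequence,
$$
\liminf V_N\ge\mathcal J^*-\big(2C_\Omega\|y^*-y_T\|+\alpha\|u^*\|\big)e .
$$
Hence $e\ge e_0$. The bound on the true cost follows from $\mathcal J(Su,u)-\mathcal J^*\ge\frac\alpha2\|u-u^*\|^2$.

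*A sufficient condition for $\kappa>0$.* Translate coordinates so that $0\in\Omega$. The vector field $X=\partial_1y^*\,\partial_2-\partial_2y^*\,\partial_1$ is tangent to the level sets of $y^*$. Put $(\phi_1,\phi_2,\phi_3)=(f,\Delta y^*,|\nabla y^*|^2)$ and
$$
M=\det\big[(X^{k-1}\phi_j)(0)\big]_{j,k=1}^3 .
$$
Suppose $M\ne0$. Then $\nabla y^*(0)\ne0$, so near $0$ there are coordinates $(\sigma,s)$ on a box, with $s=y^*$. The functions $\phi_1,\phi_2,\phi_3$ are linearly independent on the slice $s=y^*(0)$. By continuity of Gram determinants, the $L^2(d\sigma)$ distance from $\phi_1$ to $\operatorname{span}(\phi_2,\phi_3)$ is bounded below on all nearby slices.

In the box, each $y\in\mathcal F(y^*)$ has the form $F(s)$ with $F\in H^2_{\rm loc}$. So $\Delta y=F'(s)\phi_2+F''(s)\phi_3$ lies in that span on almost every slice. Integrating over $s$ gives $\kappa>0$.

*Genericity.* The solution of (1) is characterized by
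$$
u^*=-p/\alpha,\qquad-\Delta y^*=f+u^*,\qquad-\Delta p=y^*-y_T,\qquad(y^*,p)|_{\partial\Omega}=(g,0).
$$
By elliptic regularity, $y^*$ depends linearly and continuously on the data in the $C^\infty$ topology. So $M$ is a continuous polynomial function of the data. The set $\{M\ne0\}$ is open, and it is dense as soon as it is nonempty.

For an example, take $y^*=x_1e^{x_2}+x_1^2/2$. Choose $p\in C_c^\infty(\Omega)$ equal to $\alpha(e^{x_2}+\Delta y^*)$ near $0$. Put $f=p/\alpha-\Delta y^*$, $y_T=y^*+\Delta p$ and $g=y^*|_{\partial\Omega}$. The optimality system holds. Near $0$ on $\{x_1=0\}$, we have $X=e^{x_2}\partial_2$ and $(\phi_1,\phi_2,\phi_3)=(e^{x_2},1,e^{2x_2})$. Thus $M$ is the Wronskian at $0$ of three distinct exponentials, which is nonzero. ∎

### D.3 Proof of Theorem 3

Put $\bar y=x_1$ and $\bar u=-r$. The residual $\Delta\bar y+f+\bar u$ equals $r$. Since $r\in H_0^2(\Omega)$, we have $\langle r,\Delta\dot y\rangle=\langle\Delta r,\dot y\rangle$ for all $\dot y\in\mathcal Y$. The derivative of $\mathcal J+\frac\alpha2\mathcal E$ at $(\bar y,\bar u)$ in a direction $(\dot y,\dot u)$ is therefore
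$$
-\alpha\langle\Delta r,\dot y\rangle-\alpha\langle r,\dot u\rangle+\alpha\langle r,\Delta\dot y+\dot u\rangle=0 .
$$
So $(\bar y,\bar u)$ minimizes (3) for $\lambda=\alpha/2$, and $P_{\alpha/2}$ has the stated value.

The slices $\{x_1=\text{const}\}$ of the ball are connected. So the members of $\mathcal F(x_1)$, and their Laplacians, depend only on $x_1$. As $r$ is odd in $x_2$, it is orthogonal to $\Delta\mathcal F(x_1)$. Now (4) gives $\limsup V_N\le P_{\alpha/2}$. By Theorem 1,
$$V_N\to P_{\alpha/2},\qquad u_N\rightharpoonup-r,\qquad\|u_N\|^2\to2\|r\|^2 .$$

Put $w=G(r,0)$. Compactness of $G$ gives $Su_N\to x_1+w$ in $L^2$. Since $\langle w,\Delta r\rangle=-\|r\|^2$,
$$
\mathcal J(Su_N,u_N)\to\tfrac12\|w-\alpha\Delta r\|^2+\alpha\|r\|^2=\tfrac12\|w\|^2+2\alpha\|r\|^2+\tfrac{\alpha^2}2\|\Delta r\|^2 .
$$
Finally, the control $-2r$ has true state $x_1$. Its cost is the stated upper bound on $\mathcal J^*$. ∎
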